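# Rescale-Optimality Beyond Polyhedra: A Sharp Characterisation and the Complexity of Preference Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin preference learning selects the shortest vector in a convex set of weight vectors, and the selection depends on the units of the features. A vector is *rescale-optimal* if some choice of units selects it. Wilson and Montazery showed that, in a polyhedron, this property can be tested along one line at a time. In this paper we extend their theorem to every convex set. If the non-polyhedral constraints involve $q$ variables and the vector has $z$ zero coordinates, then sections of dimension $\max\{1,\min\{q,z+2\}\}$ suffice, and this bound is best possible. One such section also determines how extreme the rescaling must be. We treat restricted sets of rescalings too, and prove a converse to the polyhedral theorem. Finally, we show that the induced preference relation is coNP-complete to decide, and give an algorithm that is polynomial for a fixed number of features or of inputs. Its exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

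## 1 Introduction

A common way to learn a user's preferences from pairwise comparisons is to fit a linear utility function with maximum margin [Joachims, 2002]. The conclusions can change when a feature is measured in different units. Wilson and Montazery [2016] therefore proposed keeping only the preferences that survive every rescaling of the features. These are determined by the rescale-optimal weight vectors.

Their main result (Theorem 4), which we call the *polyhedral theorem*, is that a vector in a polyhedron is rescale-optimal exactly when it is *zm-pointwise undominated*. In other words, if the vector can be defended along each feasible direction by some rescaling, then one rescaling defends it along all of them. From this they obtain a disjunctive system of linear constraints for preference inference. Later work also rescales the preference inputs [Montazery and Wilson, 2017; 2021], and weighted projections onto polyhedra are studied in [Zorkal'tsev, 2018]. The polyhedral theorem fails for a disc, and it does not say how extreme a rescaling is needed. Wilson and Montazery point to restricted rescalings, inconsistent inputs and other convex problems as further settings of interest.

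There is a close parallel with multi-objective optimisation. Positive weights select the points with bounded trade-offs [Geoffrion, 1968], and in linear problems every efficient point has bounded trade-offs [Isermann, 1974]. Our Proposition 1 is a quantitative form of Geoffrion's principle. Low-dimensional witnesses are also known for weak infeasibility of conic programs [Liu and Pataki, 2018], with bounds that exploit partial polyhedrality [Lourenço *et al.*, 2018]. Those bounds concern a different property and are expressed through chains of faces.

On the computational side, one-parameter solution paths of support vector machines can be exponentially long [Gärtner *et al.*, 2012]. Long paths have been used to encode hard questions about parametric linear programs [Disser and Skutella, 2015], quadratic programs [Li *et al.*, 2026] and the Lasso [Sharma, 2026]. We borrow this idea in one reduction, whose negative instances must in addition withstand *all* rescalings of all features. We know of no earlier complexity classification of the preference relation.

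Our main result is Theorem 1, which holds for every convex set and contains the polyhedral theorem in its case $q=0$. Section 2 gives the definitions, and Section 3 proves the theorem. Section 4 shows that its dimension bound is sharp, and proves the converse of the polyhedral theorem. Section 5 determines the complexity of inference.

## 2 Preference Learning With Restricted Rescalings

This section fixes notation and restates the polyhedral theorem in the form that we will generalise.

### 2.1 Terminology

Let $\mathbb R^n_+$ be the set of vectors with all coordinates strictly positive. Its elements are called *rescalings*. We write $\odot$ for pointwise multiplication, $\tau^2$ for $\tau\odot\tau$, and $|\cdot|$ for the Euclidean norm.

In Sections 2–4, $G\subseteq\mathbb R^n$ is convex, but not necessarily closed, and $u\in G$. The *cone of $G$ at $u$* is the convex cone
$$C=\{r(v-u): r\ge 0,\ v\in G\}.$$
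A *$k$-section* is a set $G\cap(u+V)$, where $V$ is a linear subspace of dimension at most $k$. Its cone at $u$ is $C\cap V$.

We use standard facts about separation and relative interiors [Rockafellar, 1970], and about polyhedra and linear programming [Schrijver, 1986].

### 2.2 Allowed Rescalings

**Definition 1 ($T$-optimal)** *The vector $u$ is $\tau$-optimal in $G$ if $|\tau\odot u|\le|\tau\odot v|$ for all $v\in G$. For non-empty $T\subseteq\mathbb R^n_+$, it is $T$-optimal if it is $\tau$-optimal for some $\tau\in T$. It is rescale-optimal if it is $\mathbb R^n_+$-optimal.*

By the first-order condition for convex minimisation, $u$ is $\tau$-optimal if and only if
$$(\tau^2\odot u)\cdot d\ge 0\quad\text{for all } d\in C. \tag{1}$$

Given finite sets $\Lambda$ of preference inputs and $\Theta$ of constraints, let $G(\Lambda,\Theta)$ consist of all $w$ with $w\cdot\lambda\ge1$ for $\lambda\in\Lambda$ and $w\cdot\theta\ge 0$ for $\theta\in\Theta$. If this set is non-empty, it has a unique $\tau$-optimal element $w_\tau$. This is the maximum margin weight vector learned after dividing each feature $j$ by $\tau(j)$, expressed in the original units [Wilson and Montazery, 2016, Lemma 1]. Define
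$$\alpha\gg_T\beta\iff w_\tau\cdot(\alpha-\beta)>0\ \text{ for all }\tau\in T.$$
Their relation is the case $T=\mathbb R^n_+$.

Call non-empty $T$ *linearly restricted* if $\{\tau^2:\tau\in T\}$ is the solution set of finitely many linear inequalities, each strict or non-strict. This allows us to fix some scales, to bound ratios of scales, or to make features share a unit. It includes every *box*, i.e., product of intervals, and in particular $\mathbb R^n_+$.

**Definition 2 (distortion)** *The distortion of $\tau$ is $\max_j\tau(j)/\min_j\tau(j)$. Let $D(G,u)$ be the infimum of the distortions of those $\tau$ for which $u$ is $\tau$-optimal in $G$, with $\inf\emptyset=\infty$.*

Thus $u$ is rescale-optimal exactly when $D(G,u)$ is finite.

### 2.3 Gains and Losses

For a direction $d\in\mathbb R^n$, put
$$\mathrm{gain}(d)=\sum_j\max\{0,-u(j)d(j)\},\qquad \mathrm{loss}(d)=\sum_j\max\{0,u(j)d(j)\}.$$
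Let $\mathrm{ratio}(d)=\mathrm{gain}(d)/\mathrm{loss}(d)$, where $0/0=0$ and $a/0=\infty$ for $a>0$.

Wilson and Montazery call $u$ *zm-pointwise undominated* if each $v\in G$ either agrees with $u$ on all non-zero coordinates of $u$, or has a coordinate with $0<u(j)<v(j)$ or $0>u(j)>v(j)$. The first alternative says that $v-u$ has zero gain and loss, and the second that it has positive loss. So their condition is that $\mathrm{ratio}(v-u)<\infty$ for every $v\in G$.

**Example 1:** Let $G$ be the closed unit disc centred at $(2,2)$, and let $u=(1,2)$. Every other $v\in G$ has $v(1)>1$, so $u$ is zm-pointwise undominated. However, $C$ contains directions arbitrarily close to $(0,-1)$, so (1) fails for every $\tau$.

## 3 Rescale-Optimality in Convex Sets

We first compute $D(G,u)$, and then show in two ways that a small section determines it.

### 3.1 The Least Distortion

**Lemma 1** *Let $Q\subseteq\mathbb R^n_+$ be non-empty, compact and convex. Then $u$ is $\tau$-optimal for no $\tau$ with $\tau^2\in Q$ if and only if some $d\in C$ satisfies $(x\odot u)\cdot d<0$ for all $x\in Q$.*

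**Proof:** The "if" part follows from (1). For the converse, the compact convex set $Q\odot u$ is disjoint from the closed convex cone $C^*=\{\mu:\mu\cdot d\ge0\text{ for all }d\in C\}$. Strict separation gives $d$ and $c$ with $\mu\cdot d<c$ on $Q\odot u$ and $\mu\cdot d>c$ on $C^*$. As $C^*$ is a cone containing $\mathbf 0$, we get $c<0$ and $d\in C^{**}=\mathrm{cl}\,C$. By compactness of $Q$, any element of $C$ close enough to $d$ has the required property. □

**Proposition 1** $D(G,u)^2=\max\{1,\ \sup_{d\in C}\mathrm{ratio}(d)\}$.

**Proof:** Let $\rho\ge1$. Up to scalar multiples, the rescalings of distortion at most $\rho$ are those with $\tau^2\in Q=[1,\rho^2]^n$. The maximum of $(x\odot u)\cdot d$ over $x\in Q$ is $\rho^2\mathrm{loss}(d)-\mathrm{gain}(d)$. By Lemma 1, one of these rescalings makes $u$ optimal exactly when $\mathrm{ratio}(d)\le\rho^2$ for all $d\in C$. □

**Example 2:** Take the running example of [Wilson and Montazery, 2016], with $\Lambda=\{(2,-1),(-1,2),(\frac15,\frac15)\}$ and $\Theta=\emptyset$. The cone at $u=(3,2)$ is generated by $(2,1)$ and $(-1,1)$. The ratio is largest at $(-1,1)$, which has gain 3 and loss 2. Hence $D(G,u)=\sqrt{3/2}$.

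### 3.2 Reduction to Sections

**Definition 3 (curved dimension)** *The curved dimension of $G$ is the least $q$ such that*
$$G=\{w:(w,y)\in P\text{ for some }y\in K\}$$
*for a polyhedron $P\subseteq\mathbb R^{n+q}$ and a convex set $K\subseteq\mathbb R^q$.*

Every convex set has $q\le n$, and polyhedra have $q=0$. Adding arbitrary convex constraints on $q$ of the weights to $G(\Lambda,\Theta)$ gives curved dimension at most $q$. For instance, suppose that the utility includes a quadratic form in two basic features, which is required to be concave. Then $q\le3$, however many other features and inputs there are.

A non-polyhedral set may need a different direction to defeat each bounded family of rescalings. The next lemma places all these directions in *finitely many* small subspaces.

**Lemma 2** *Let $G$ have curved dimension $q$, and let $O\subseteq\mathbb R^n$ be a polyhedral cone. There is a finite family $\mathcal V(O)$ of subspaces, each of dimension at most $\max\{1,q\}$, with the following property. For every $\mu\in\mathbb R^n$, if $\mu\cdot d<0$ for some $d\in C\cap O$, then $\mu\cdot d'<0$ for some $V\in\mathcal V(O)$ and $d'\in C\cap O\cap V$.*

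**Proof:** By splitting $O$ among the closed orthants, we may assume that it contains no line. Take $P$ and $K$ as in Definition 3, and $y_0\in K$ with $(u,y_0)\in P$. Collect the inequalities of $P$ that are tight at $(u,y_0)$, written for increments $(d,y)$ from that point, together with the inequalities expressing $d\in O$. This gives a homogeneous system $Ad\ge By$, where $A$ has rank $n$ because $O$ contains no line. It has two properties.

(a) If $v\in G$ and $v-u\in O$, then $A(v-u)\ge By$ for some $y\in K-y_0$.

(b) If $y\in K-y_0$ and $Ad\ge By$, then $d\in C\cap O$.

Property (a) is immediate. For (b), all small $\delta>0$ give $(u+\delta d,y_0+\delta y)\in P$ and $y_0+\delta y\in K$, so $u+\delta d\in G$.

Let $\mathcal V(O)$ consist of the lines spanned by the extreme rays of $\{d:Ad\ge\mathbf 0\}$, and the column spaces of the matrices $A_I^{-1}B_I$, where $I$ ranges over sets of $n$ linearly independent rows of $A$. Each of these matrices has $q$ columns.

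Suppose that $\mu\cdot d<0$ with $d\in C\cap O$. After scaling, $d=v-u$ with $v\in G$. Take $y$ from (a), and minimise $\mu\cdot d'$ over the non-empty pointed polyhedron $\{d':Ad'\ge By\}$. If the minimum is finite, it is negative and is attained at a vertex $A_I^{-1}B_Iy$, which lies in $C\cap O$ by (b). Otherwise, $\mu$ is negative on an extreme ray of $\{d':Ad'\ge\mathbf0\}$. That ray lies in $C\cap O$ by (b) with $y=\mathbf0$. □

**Proposition 2** *Let $G$ have curved dimension $q$, and let $T$ be linearly restricted. If $u$ is not $T$-optimal in $G$, then it fails to be $T$-optimal in some $\max\{1,q\}$-section.*

**Proof:** Take a system defining $Q=\{\tau^2:\tau\in T\}$. For each positive integer $i$, replace every strict inequality $e\cdot x>c$ by $e\cdot x\ge c+1/i$, and add $x(j)\le i$ for all $j$. This gives increasing polytopes $Q_i$ with union $Q$. We consider only those $i$ for which $Q_i$ is non-empty, and put
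$$h_i(d)=\max_{x\in Q_i}\,x\cdot(u\odot d).$$

Lemma 1 gives $d_i\in C$ with $h_i(d_i)<0$. Let $x_i$ attain this maximum, and let $O_i$ be the set of all $d$ for which $x_i$ attains $h_i(d)$. By Farkas' lemma, $d\in O_i$ exactly when $u\odot d$ lies in the cone generated by the outward normals of the inequalities tight at $x_i$. Hence $O_i$ is a polyhedral cone. The list of all normals does not depend on $i$, so only finitely many different cones $O_i$ occur.

We have $d_i\in O_i$, and $h_i(d)=(x_i\odot u)\cdot d$ on $O_i$. Lemma 2 therefore gives $V_i\in\mathcal V(O_i)$ and $d_i'\in C\cap V_i$ with $h_i(d_i')<0$. Only finitely many subspaces are available, so some $V$ equals $V_i$ for infinitely many $i$.

For any $\tau\in T$, one such $i$ has $\tau^2\in Q_i$. Then $d_i'\in C\cap V$ violates (1). Thus $u$ is not $T$-optimal in $G\cap(u+V)$. □

The second bound needs no information about the shape of $G$.

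**Proposition 3** *If $u$ has $z$ zero coordinates, then some $(z+2)$-section $G'$ has $D(G',u)=D(G,u)$.*

**Proof:** Let $\pi$ be the projection that deletes these $z$ coordinates, and let $C'=\pi(C)$. Gain and loss depend only on the projection, and their sum is a norm on its range. If $C'=\{\mathbf0\}$, then $D(G,u)=1$ and any section will do.

Otherwise, choose $d$ with maximum gain in the compact set $\{d\in\mathrm{cl}\,C':\mathrm{gain}(d)+\mathrm{loss}(d)=1\}$. No element of $C$ has ratio greater than $\mathrm{ratio}(d)$. Let $p$ be in the relative interior of $C'$. For every $\epsilon>0$ we have $d+\epsilon p\in C'$, and $\mathrm{ratio}(d+\epsilon p)\to\mathrm{ratio}(d)$ in $[0,\infty]$ as $\epsilon\to0$.

The subspace $V=\pi^{-1}(\mathrm{span}\{d,p\})$ has dimension at most $z+2$, and each $d+\epsilon p$ is the projection of an element of $C\cap V$. So the ratio has the same supremum on $C\cap V$ as on $C$. Now apply Proposition 1. □

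**Theorem 1** *Let $G\subseteq\mathbb R^n$ be a convex set of curved dimension $q$, and let $u\in G$ have $z$ zero coordinates. Put $k=\max\{1,\min\{q,z+2\}\}$. Then:*

*(i) $u$ is rescale-optimal in $G$ if and only if it is rescale-optimal in every $k$-section.*

*(ii) There is a $k$-section $G'$ such that*
$$D(G,u)^2=D(G',u)^2=\max\Big\{1,\ \sup_{v\in G'}\mathrm{ratio}(v-u)\Big\}.$$

*(iii) For every linearly restricted $T$, the vector $u$ is $T$-optimal in $G$ if and only if it is $T$-optimal in every $\max\{1,q\}$-section.*

**Proof:** A rescaling that makes $u$ optimal in $G$ does so in every section. Hence Proposition 2 gives (iii), and $D(G',u)\le D(G,u)$ for every section $G'$.

For (ii), write $D=D(G,u)$. We may assume $D>1$. The set $T$ of rescalings with distortion less than $D$ is linearly restricted: it is $\mathbb R^n_+$ if $D=\infty$, and otherwise is cut out of $\mathbb R^n_+$ by the inequalities $\tau(i)^2<D^2\tau(j)^2$. As $u$ is not $T$-optimal, Proposition 2 gives a $\max\{1,q\}$-section with $D(G',u)=D$. Proposition 3 gives a $(z+2)$-section with the same property. One of them is a $k$-section, and Proposition 1 supplies the formula. Finally, (ii) implies (i). □

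**Corollary 1** *Let $G$ be a polyhedron and $T$ be linearly restricted. Then $u$ is $T$-optimal if and only if for each $v\in G$ there is $\tau\in T$ with $(\tau^2\odot u)\cdot(v-u)\ge0$. Moreover, $D(G,u)^2=\max\{1,\mathrm{ratio}(v-u)\}$ for a single $v\in G$.*

**Proof:** Necessity follows from (1). For sufficiency, Theorem 1 with $q=0$ reduces us to a 1-section, whose cone is $\{\mathbf0\}$, a ray or a line. The first two cases are immediate. For a line spanned by $d$, the hypothesis gives rescalings in $T$ making $(\tau^2\odot u)\cdot d$ non-negative and non-positive, respectively. A convex combination of their squares makes it zero. The last statement follows from Theorem 1(ii), as the ratio takes finitely many values on a line. □

For $T=\mathbb R^n_+$, the condition says that each $\mathrm{ratio}(v-u)$ is finite, so we recover the polyhedral theorem.

The corollary also covers inconsistent inputs. Let $H=\{w:w\cdot\theta\ge0\text{ for all }\theta\in\Theta\}$, and let $F(w)=c\sum_{\lambda\in\Lambda}\max\{0,1-w\cdot\lambda\}$ be the soft margin penalty, with $c>0$.

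**Corollary 2** *Let $T$ be linearly restricted. A vector $u\in H$ minimises $\frac12|\tau\odot w|^2+F(w)$ over $H$ for some $\tau\in T$ if and only if for each $v\in H$ there is $\tau\in T$ with*
$$(\tau^2\odot u)\cdot(v-u)+F(v)-F(u)\ge0 .$$

**Proof:** For fixed $\tau$, the first-order condition for $u$ to be the minimiser is that this inequality holds for all $v\in H$. By (1), that says that $(u,1)$ is $(\tau,1)$-optimal in the polyhedron $\{(v,s):v\in H,\ s\ge1+F(v)-F(u)\}$. Apply Corollary 1 to $T\times\{1\}$. □

## 4 Sharpness of the Characterisation

When $u$ has no zero coordinates, Theorem 1 says that planes always suffice. Using a moment curve, we show that each zero coordinate can cost one more dimension.

**Theorem 2** *Let $q\ge2$ and $z\ge0$, and put $k=\min\{q,z+2\}$. There is a compact convex set $G$ of curved dimension at most $q$, and $u\in G$ with exactly $z$ zero coordinates, such that $u$ is rescale-optimal in every $(k-1)$-section but not in $G$.*

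**Proof:** It suffices to give an example in $\mathbb R^k$ with $k-2$ zero coordinates, since we can then append $z+2-k$ coordinates that vanish on $G$. Let
$$u=(1,1,0,\dots,0),\qquad c(t)=(t^k,-t^{k-1},t^{k-2},\dots,t),$$
where $c(t)=(t^2,-t)$ if $k=2$. Let $G=u+\mathrm{conv}\{c(t):0\le t\le1\}$. For any $\tau$,
$$(\tau^2\odot u)\cdot c(t)=\tau(1)^2t^k-\tau(2)^2t^{k-1},$$
which is negative for small $t>0$. So $u$ is not rescale-optimal in $G$.

Let $V$ be a proper subspace, and let $\nu\ne\mathbf0$ be orthogonal to it. If $\nu$ is a multiple of the first unit vector, the section is $\{u\}$, since $t^k>0$ for $t>0$.

Otherwise, the lowest-order term of the polynomial $\nu\cdot c(t)$ has degree at most $k-1$. Multiply $\nu$ by a scalar so that this term has coefficient 2. Then $\nu\cdot c(t)\ge t^{k-1}$ on some interval $[0,t_0]$ with $t_0>0$. Consequently, for large enough $a>0$,
$$at^k-t^{k-1}+\nu\cdot c(t)\ge0\quad\text{for all }t\in[0,1].$$
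With $\tau^2=(a,1,\dots,1)$, this gives $(\tau^2\odot u+\nu)\cdot d\ge0$ for all $d\in C$. On $V$ the term in $\nu$ vanishes, so $u$ is $\tau$-optimal in the section. □

We can also identify the shapes for which the polyhedral theorem holds in every coordinate system. We use the theorem of Mirkil [1957] that a closed convex cone is polyhedral if all its two-dimensional projections are closed.

**Theorem 3** *For convex $G$ and $u\in G$, the following are equivalent.*

*(i) The cone of $G$ at $u$ is polyhedral.*

*(ii) For every isometry $f$ of $\mathbb R^n$, if $f(u)$ is zm-pointwise undominated in $f(G)$, then it is rescale-optimal in $f(G)$.*

**Proof:** Both properties in (ii) depend only on the point and the cone at that point. So under (i) we may replace $G$ by the polyhedron $u+C$ and use Corollary 1.

Suppose that (i) fails. Then the orthogonal projection $C'$ of $C$ onto some subspace $E$ is not closed: take $E=\mathbb R^n$ if $C$ is not closed, and use Mirkil's theorem otherwise. Choose a unit vector $d\in\mathrm{cl}\,C'\setminus C'$. It is a boundary point of the cone $\mathrm{cl}\,C'$ in $E$. Hence there is a non-zero $\nu\in E$ with $\nu\cdot d=0$ and $\nu\cdot c\ge0$ for all $c\in C'$.

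Choose an orthonormal basis $e_1,\dots,e_s$ of $E$ with $e_1=-d$ and $\nu\cdot e_j>0$ for $2\le j\le s$. Extend it to an orthonormal basis of $\mathbb R^n$. Place the origin so that $u$ has its first $s$ coordinates equal to 1 and the rest equal to 0. Let $f$ be this change of coordinates.

Suppose that $v\in G$ and $\mathrm{loss}(v-u)=0$. The projection $c\in C'$ of $v-u$ has no positive coordinate, so $\nu\cdot c\ge0$ forces $c$ to be a non-negative multiple of $d$. As $d\notin C'$, we get $c=\mathbf0$. Thus $u$ is zm-pointwise undominated.

On the other hand, elements of $C'$ converge to $d$, which has gain 1 and loss 0. By Proposition 1, $u$ is not rescale-optimal. □

## 5 The Complexity of Inference

We now consider deciding $\alpha\gg_T\beta$ for rational data with $G(\Lambda,\Theta)\neq\emptyset$. Write $\gamma=\alpha-\beta$ and $m=|\Lambda|+|\Theta|$. Let $L$ be the input length, and let $r\le\min\{m,n\}$ be the rank of $\Lambda\cup\Theta$.

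### 5.1 An Algorithm for Bounded Rank

The linear systems below adapt those of [Wilson and Montazery, 2016, Section 5] to boxes. The improvement in running time comes from bounding how many are needed.

**Theorem 4** *For boxes $T$ with rational or infinite endpoints, deciding $\alpha\gg_T\beta$ is in coNP, and can be done in time $((m+1)(2n+1))^rL^{O(1)}$.*

**Proof:** List $\Lambda\cup\Theta$ as $\lambda_1,\dots,\lambda_m$. By (1), Farkas' lemma and Carathéodory's theorem, $u\in G(\Lambda,\Theta)$ is $\tau$-optimal exactly when
$$\tau^2\odot u=\mu,\qquad \mu=\sum_{i\in J}p_i\lambda_i,\qquad p_i\ge0, \tag{2}$$
for some set $J$ of at most $r$ constraints that are tight at $u$.

Fix $J$ and the sign vector $\sigma\in\{-1,0,1\}^n$ of $\mu$. Let $a_j\le b_j$ be the endpoints of the $j$th interval of $T$. Some $\tau\in T$ satisfies $\tau^2\odot u=\mu$ exactly when $u$ also has sign vector $\sigma$ and
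$$a_j^2\,\sigma(j)u(j)\le\sigma(j)\mu(j)\le b_j^2\,\sigma(j)u(j)\quad\text{whenever }\sigma(j)\ne0.$$
Here an inequality is strict at an open endpoint, and is omitted at an infinite one. Add the sign conditions, feasibility, tightness on $J$, and $u\cdot\gamma\le0$. The result is a system of linear inequalities in $(u,p)$, some strict, which can be solved in polynomial time. The preference fails exactly when some pair $(J,\sigma)$ gives a solvable system. This proves membership of coNP.

There are at most $(m+1)^r$ sets $J$. The relevant $\sigma$ are the sign vectors of the span of $\Lambda\cup\Theta$. They correspond to the faces of a central arrangement of at most $n$ hyperplanes in dimension $r$. The maximum number $s(n,r)$ of faces satisfies $s(n,r)\le s(n-1,r)+2s(n-1,r-1)$, with $s(0,r)=s(n,0)=1$. By induction, $s(n,r)\le(2n+1)^r$. We can list them by extending realisable prefixes one coordinate at a time, testing each extension by linear programming. □

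### 5.2 Hardness With Few Features

Both of our reductions start from the following problem, which we call Selection Sum. We are given an integer $b\ge1$ and finite sets $A_1,\dots,A_k$ of non-negative integers, each containing 0 and a positive integer. A *solution* is a choice of $a_i\in A_i$ with $\sum_ia_i=b$. The case $|A_i|=2$ is Subset Sum.

**Lemma 3** *Fix a rational $\epsilon\in(0,1]$. From an instance of Selection Sum one can construct, in polynomial time, $\Lambda$ and $\gamma$ with $n=4k+5$ and $G(\Lambda,\emptyset)\ne\emptyset$, such that:*

*(a) if there is no solution, then $w_\tau\cdot\gamma>0$ for every $\tau\in\mathbb R^n_+$;*

*(b) if there is a solution, then $w_\tau\cdot\gamma<0$ for some $\tau=(s,1,\dots,1)$ with $1\le s\le1+\epsilon$.*

**Proof:** Let $W$ be the largest element of any $A_i$. Put $B=\max\{b,\lceil10W^2/\epsilon\rceil\}$, and $M_i=B^{(k+2)(k+1-i)}$ for $0\le i\le k+1$. For $x=(x_0,\dots,x_k)$ and $1\le i\le k$, define
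$$f_i(t)=\max_{a\in A_i}\,(2at-a^2+|t-a|),\qquad g_i(t)=\max_{a\in A_i}\,(2at-a^2),$$
$$R_i(x)=B^i\Big(x_0-\sum_{1\le j<i}B^{-j}x_j\Big).$$
Let $\Phi$ be the following list of $3k+4$ functions of $x$:
$$F_i=M_i(B^2+f_i(x_i)),\qquad E_i=B^2+g_i(x_i),\qquad H_i=M_i\big(1+B(3R_i(x)-x_i)\big),$$
$$S=B^2+|x_1+\dots+x_k-b|,\qquad P^\pm=M_0(1\pm x_0),\qquad U=1.$$

A weight vector is $w=(x,y)$, with one coordinate $y_\phi$ for each $\phi\in\Phi$. We number the features so that $y_{P^-}$ comes first. Let
$$G=\{(x,y):y_\phi\ge\phi(x)\text{ for all }\phi\in\Phi\}.$$
Each $\phi$ is a maximum of affine functions with positive constant terms. Dividing each resulting inequality by its constant term shows that the non-empty set $G$ has the form $G(\Lambda,\emptyset)$. All numbers have polynomial length. Define $\gamma$ by
$$w\cdot\gamma=\sum_{i=1}^k\big(y_{F_i}/M_i-y_{E_i}\big)+y_S-(B^2+\tfrac12)\,y_U.$$

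(a): Let $w_\tau=(x,y)$. Since $0\in A_i$, each $E_i$ is positive, so minimality gives $y_{E_i}=E_i(x)$. Likewise $y_U=1$. Let $a_i$ be an element of $A_i$ nearest to $x_i$. It attains the maximum in $g_i(x_i)$, so $f_i(x_i)-g_i(x_i)\ge|x_i-a_i|$. Hence
$$w_\tau\cdot\gamma\ \ge\ \sum_{i=1}^k|x_i-a_i|+\Big|\sum_{i=1}^kx_i-b\Big|-\tfrac12\ \ge\ \Big|\sum_{i=1}^ka_i-b\Big|-\tfrac12\ \ge\ \tfrac12 .$$

(b): Given a solution, put $x_i=a_i$ for $i\ge1$, $x_0=\sum_ia_iB^{-i}$, and $y_\phi=\phi(x)$. Integrality gives $f_i(a_i)=g_i(a_i)=a_i^2$, so $u=(x,y)$ has $u\cdot\gamma=-\frac12$. We must show that $u$ is $\tau$-optimal for a suitable $s$.

We have $0\le x_0\le2W/B\le\frac15$, and $R_i(x)=a_i+\rho_i$ with $0\le\rho_i\le2W/B$. Thus $H_i(x)=M_ih_i$, where
$$1\le h_i=1+2Ba_i+3B\rho_i\le 3BW\le B^2/3 .$$
In particular, every $y_\phi$ is positive. It suffices to find subgradients $\zeta_\phi$ of the functions $\phi$ at $x$ such that
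$$x+\sum_{\phi\in\Phi}\tau_\phi^2\,y_\phi\,\zeta_\phi=\mathbf0, \tag{3}$$
where $\tau_{P^-}=s$ and all other $\tau_\phi$ are 1. Indeed, any $(x',y')\in G$ has $y'_\phi-y_\phi\ge\zeta_\phi\cdot(x'-x)$, so (3) implies (1).

Take $\zeta_S=\mathbf0$. In coordinate $i$, give $E_i$ the slope $2a_i$, and give $F_i$ the slope $M_i(2a_i+\theta_i)$, where any $\theta_i\in[-1,1]$ is allowed. The other functions are affine.

Let $\eta_i$ be the total contribution to coordinate $i$ of (3) from $x$, from $E_i$ (if $i\ge1$), and from the $H_l$ with $l>i$. The first two together have absolute value at most $B^3$. Each such $H_l$ contributes at most $3B^{k+1}h_lM_l^2\le B^{k+3}M_{i+1}^2$ in absolute value. Hence
$$|\eta_i|\le(k+1)B^{k+3}M_{i+1}^2\le M_i^2/B .$$
Also $\eta_0\ge0$, since all its terms are non-negative.

For $i\ge1$, coordinate $i$ of (3), divided by $M_i^2$, is $(B^2+a_i^2)(2a_i+\theta_i)-Bh_i+\eta_i/M_i^2=0$. Equivalently,
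$$(B^2+a_i^2)\,\theta_i=B+3B^2\rho_i-2a_i^3-\eta_i/M_i^2 .$$
The right side has absolute value at most $B+6WB+2W^3+1<B^2$, so a suitable $\theta_i$ exists.

Coordinate 0 reads $s^2(1-x_0)=1+x_0+\eta_0/M_0^2$. Its positive solution satisfies $1\le s^2\le1+7W/B\le1+\epsilon$. □

### 5.3 Hardness With Few Preference Inputs

**Lemma 4** *From an instance of Selection Sum one can construct, in polynomial time, $\Lambda$ and $\gamma$ with $|\Lambda|=k+1$ and $G(\Lambda,\emptyset)\ne\emptyset$, such that:*

*(a) if there is no solution, then $w_\tau\cdot\gamma>0$ for every $\tau\in\mathbb R^n_+$;*

*(b) if there is a solution, then $w_\tau\cdot\gamma<0$ for some $\tau\in\mathbb R^n_+$.*

**Proof:** Add a set $A_0=\{0,M\}$, where $M=1+\sum_{i\ge1}\max A_i$, and replace $b$ by $b+M$. This preserves solvability, and ensures that every solution has $a_0>0$. Put $b'=b-\frac12$.

Use one feature $(i,a)$ for each $0\le i\le k$ and each positive $a\in A_i$. Let $S_i(w)=\sum_aw(i,a)$. Define $\Lambda=\{\lambda_0,\dots,\lambda_k\}$ and $\gamma$ by
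$$w\cdot\lambda_l=\sum_{i,a}a\,w(i,a)-b'S_l(w),\qquad w\cdot\gamma=w\cdot\lambda_0-S_0(w).$$
The convex combinations of $\Lambda$ are the vectors $\mu_c(i,a)=a-c_i$, where $c_i\ge0$ and $\sum_ic_i=b'$. None is zero, since some $c_i$ is not an integer. By strict separation, $G=G(\Lambda,\emptyset)$ is non-empty. By (2), $u\in G$ is rescale-optimal exactly when it has the same sign vector as some $\mu_c$ such that $u\cdot\lambda_l=1$ whenever $c_l>0$.

(a): Take such $u$ and $c$. Let $I=\{i:c_i>0\}$ and $S^*=\max_iS_i(u)$. Each $l\in I$ minimises $u\cdot\lambda_l$, so $S_l(u)=S^*$. We claim that $S^*\le\frac23$, and may assume $S^*>0$.

For $i\in I$, some $u(i,a)$ is positive, so $A_i$ has an element greater than $c_i$. Let $a_i$ be the least one. The sign condition gives $(a-a_i)u(i,a)\ge0$ for every positive $a\in A_i$. For $i\notin I$, every $u(i,a)$ is positive, and we put $a_i=0$. In both cases,
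$$\sum_aa\,u(i,a)\ge a_iS^*.$$
Now $\sum_ia_i>b'$ and there is no solution, so $\sum_ia_i\ge b+1$. For $l\in I$ we obtain
$$1=u\cdot\lambda_l\ge(b+1-b')S^*=\tfrac32S^*.$$
This proves the claim, and hence $u\cdot\gamma\ge\frac13$.

(b): Given a solution, let $I=\{i:a_i>0\}$, which contains 0. Put $c_i=a_i-1/(2|I|)$ for $i\in I$, and $c_i=0$ otherwise. For $\delta>0$, let $v_\delta$ equal $\delta\mu_c$ except at the coordinates $(i,a_i)$ with $i\in I$. Choose those so that $S_i(v_\delta)=1$.

For small $\delta$, the vector $v_\delta$ has the signs of $\mu_c$. The values $v_\delta\cdot\lambda_l$ with $l\in I$ are equal, and tend to $\frac12$ as $\delta\to0$. The others tend to $b\ge1$. So $u=v_\delta/(v_\delta\cdot\lambda_0)$ lies in $G$ and is rescale-optimal for small $\delta$, and $u\cdot\gamma\to-1$. □

The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$.

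**Theorem 5** *The following hold even with $\Theta=\emptyset$.*

*(i) For $T=\mathbb R^n_+$, deciding $\alpha\gg_T\beta$ is coNP-complete. Under ETH, it cannot be done in time $f(n)L^{o(n)}$, or in time $f(m)L^{o(m)}$, for any function $f$.*

*(ii) Fix $\epsilon>0$. The coNP-hardness and the lower bound in terms of $n$ hold for every choice of sets $T\subseteq\mathbb R^n_+$, one for each $n$, containing $\{(s,1,\dots,1):1\le s\le1+\epsilon\}$.*

**Proof:** Lemma 3 applied to Subset Sum gives coNP-hardness in both parts, and Theorem 4 gives membership in (i).

For the time bounds we use a standard grouping argument (cf. [Pătraşcu and Williams, 2010]). Assume ETH. By the sparsification lemma [Impagliazzo *et al.*, 2001] and the usual reduction from 3-SAT, there is $\delta>0$ such that Subset Sum with $N$ positive items of $O(N)$ bits cannot be solved in time $O(2^{\delta N})$.

For a constant $k$, split the items into $k$ nearly equal groups, and let $A_i$ be the set of subset sums of group $i$. Lemmas 3 and 4 produce inference instances with $n=4k+5$ and $m=k+1$, respectively. Their length and construction time are $2^{O(N/k)}N^{O(1)}$, with absolute constants in the exponents. Either supposed algorithm would then solve Subset Sum in time $O(2^{\delta N})$, once $k$ is large enough. □

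The inequalities in Lemmas 3 and 4 are strict in both cases. So the lower bounds also hold if $>$ is replaced by $\ge$ in the definition of $\gg_T$.

## 6 Discussion

We have extended the characterisation of rescale-optimality from polyhedra to all convex sets, with a sharp bound on the dimension of the sections that must be examined. The result determines the least distortion needed, and has versions for restricted rescalings and inconsistent inputs. For the original preference relation, inference takes time $L^{O(\min\{m,n\})}$, and under ETH the exponent cannot be made sublinear in either parameter. Inference remains hard when only one feature has an uncertain unit, however small the fixed range of uncertainty.

Several questions remain. Our reductions use large numbers written in binary, so they do not address data with small entries. Theorem 4 covers boxes only; when features share a scale, its constraints become bilinear. It would also be interesting to treat polynomial kernels, where rescaling the basic features induces a family of rescalings whose squares need not form a convex set.
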